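# The Random Margin Mechanism for Removing δ from Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate differential privacy allows a failure probability $\delta$, and in return permits algorithms whose accuracy is independent of the number $K$ of possible outputs. We ask when $\delta$ can be removed from an arbitrary algorithm at no cost: with the same $n$ records, essentially the same privacy parameter, and nearly the same output distribution on every dataset. Previous general methods either need $\delta$ to be polynomially small in $K$, or need additional i.i.d. samples.

We determine the threshold, under growth conditions on $K$. It is $\delta=n^{-(1+o(1))\kappa}$, where $\kappa=\ln\ln K/\ln\frac{\lambda}{\lambda-1}$ for Rényi privacy of order $\lambda$, and $\kappa=\sqrt{\ln K/\rho}$ for $\rho$-concentrated privacy. The upper and lower bounds match, including the leading constant, and extend to interactive algorithms. The reason is that every approximately private algorithm has a margin. This also shows that the large margin mechanism of Chaudhuri, Hsu and Song can simulate every approximately private algorithm with sufficiently small $\delta$.

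## 1 Introduction

Differential privacy [11] limits the effect that one person's record can have on the output of an algorithm. Its approximate version [9] lets the limit fail with a small probability $\delta$, and places no restriction on what happens in that event: a record may be revealed with certainty. Rényi privacy [19] and concentrated privacy [5] exclude such failures by bounding moments of the privacy loss.

Private maximization shows why one might accept $\delta$. Chaudhuri, Hsu and Song [7] observe that a purely private algorithm for choosing among $K$ items must pay for $\log K$. Their *large margin mechanism* uses $\delta$ to avoid this range-dependence whenever a margin separates a few near maximizers from the remaining items. This raises a converse question. Are margins one technique among many for using $\delta$, or does every approximately private algorithm rely on one? In the latter case, the margin might be used to remove $\delta$ altogether.

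In this paper, we study the most demanding form of the removal problem. Given an $(\alpha,\delta)$-private algorithm, we want a Rényi or concentrated private algorithm with almost the same output distribution on *every* dataset. Every high-probability accuracy guarantee then carries over, whether it is worst-case, instance-dependent or statistical.

The standard method is to mix the output with a uniformly random one. It needs $\log(1/\delta)=\Omega(\log K)$, which restores the range-dependence that $\delta$ was meant to avoid. Reductions through replicability have a milder dependence on $K$, but they apply to i.i.d. data and roughly square the sample size.

We show that $\log(1/\delta)$ of order $\log n\cdot\log\log K$ is necessary and sufficient for Rényi privacy, and we find the leading constant. Our algorithm rests on two ideas. First, a typical output of any approximately private algorithm has a margin: its probability is stable under every erasure of up to about $\log(1/\delta)/\log n$ records, even if the records are chosen after seeing the output (Theorem 1). Second, a failure of privacy when we demand margin $j$ can be hidden by occasionally demanding only margin $j-1$. The *random margin mechanism* therefore draws the required margin at random and keeps it secret.

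The mechanism essentially attains the usual Rényi bounds of a *purely* $\alpha$-private algorithm (Theorem 3), and it barely changes the output (Theorem 4). A matching lower bound (Theorem 2) gives our main result, the sharp threshold of Theorem 5. For example, for $n$-bit outputs and Rényi order 2, the threshold is
$$\delta=n^{-(1+o(1))\log_2 n}.$$
Thus exponentially small $\delta$ is unnecessary, while merely negligible $\delta$ is insufficient.

We give two applications. The large margin mechanism, with a suitable objective, simulates an arbitrary approximately private algorithm (Theorem 6). Also, the removal of $\delta$ can be carried out online, against an adaptive analyst (Corollary 1).

## 2 Background

### 2.1 Definitions of Privacy and Simulation

We consider algorithms $\mathcal A:\mathcal X^n\to\Delta(\mathcal S)$, where $\mathcal X$ is arbitrary and $|\mathcal S|=K$ is finite and at least 2. Datasets are *neighbors* if they differ in one record. For $\lambda>1$, let
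$$\mathsf D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\sum_yP(y)^\lambda Q(y)^{1-\lambda}.$$

**Definition 1 (Privacy).** In each case below, the inequality is required for all neighbors $D,D'$.

- $\mathcal A$ is *$(\alpha,\delta)$-private* if $\Pr(\mathcal A(D)\in S)\le e^\alpha\Pr(\mathcal A(D')\in S)+\delta$ for all $S\subseteq\mathcal S$.
- $\mathcal A$ is *$(\lambda,\varepsilon)$-Rényi private* if $\mathsf D_\lambda(\mathcal A(D)\|\mathcal A(D'))\le\varepsilon$.
- $\mathcal A$ is *$\rho$-concentrated private* ($\rho$-zCDP) if $\mathsf D_\lambda(\mathcal A(D)\|\mathcal A(D'))\le\lambda\rho$ for all $\lambda>1$.

An $(\alpha,0)$-private algorithm is $(\lambda,\min\{\alpha,\lambda\alpha^2/2\})$-Rényi private [5]. This is our benchmark. Throughout, $\alpha\in(0,1]$.

**Definition 2 (Simulation).** Two algorithms are *$\eta$-close* if their output distributions are within total variation distance $\eta$ on every dataset.

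Designate any one record $\bot\in\mathcal X$ as the *blank*. For $T\subseteq[n]$, let $D_{-T}$ be $D$ with the records in $T$ replaced by blanks. Let $E\subseteq[n]$ contain each position independently with probability $q\le1/2$, and define
$$\mathcal A_q(D):=\mathcal A(D_{-E}),\qquad p(y\mid D):=\Pr(\mathcal A_q(D)=y).$$
If $\mathcal A$ is $(\alpha,\delta)$-private, so is $\mathcal A_q$. The two are $qn$-close, so to simulate $\mathcal A$ it suffices to simulate $\mathcal A_q$ with $q\ll1/n$. We allow larger $q$ in order to measure what can be gained by discarding data. We assume $q>0$ except in Theorems 2 and 5, where $\mathcal A_0=\mathcal A$.

Conditioning on $T\subseteq E$ gives
$$\Pr\big(\mathcal A(D_{-E})=y,\ T\subseteq E\big)=q^{|T|}p(y\mid D_{-T})\le p(y\mid D).\tag{1}$$

### 2.2 Previous Algorithms for Removing δ

An $(\alpha,\delta)$-private algorithm can have infinite Rényi divergence, so it must be modified. The folklore modification returns a uniform output with probability $\eta$. This gives pure privacy with parameter close to $\alpha$ when $\delta\ll\eta/K$ [13]; see [15] for continuous ranges. Asking only for Rényi privacy does not help this method much. An output with probability $\delta$ on $D$ and zero on $D'$ contributes about $\delta(\delta K/\eta)^{\lambda-1}$ to the Rényi moment, so $\delta$ must still be polynomially small in $K$.

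For private maximization with one clear maximizer, Bun, Dwork, Rothblum and Steinke [3] obtain a Rényi-type guarantee from a margin of order $\log\log K$. Their algorithm parallels the approximately private one of Smith and Thakurta [20]. In both, the margin is an assumption on the input.

For statistical tasks, Bun et al. [4] convert approximate privacy to replicability with a near-quadratic increase in sample size. Blanc, Pires and Pitassi [2, Lemma B.2] convert replicability to Rényi privacy with a further factor of about $\log\log K$. These reductions do not preserve the behavior of an algorithm on a given dataset.

## 3 The Random Margin Mechanism

### 3.1 Margins

A general algorithm has no objective function, so we define margins through its output probabilities.

**Condition 1 (Margin $k$).** An output $y$ *has margin $k$ at $D$* if, for every $T\subseteq[n]$ with $|T|\le k$,
$$e^{-2\alpha|T|}p(y\mid D)\le p(y\mid D_{-T})\le e^{2\alpha|T|}p(y\mid D).$$

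Group privacy controls one fixed $T$. The next theorem controls all of them at once.

**Theorem 1 (Every private algorithm has a margin).** *Let $\mathcal A$ be $(\alpha,\delta)$-private and let $k\ge1$ be an integer. For every $D$, the output of $\mathcal A_q(D)$ has margin $k$ at $D$ except with probability at most*
$$\beta_k:=\frac{3n\delta}{\alpha}\Big(\frac{e^\alpha}q\Big)^{k-1}.$$

For $q$ near $1/n$, this gives a margin of about $\ln(1/\delta)/\ln n$. The large margin mechanism works with margins of order $\ln(1/\delta)/\alpha$ records, so one might expect the $\ln n$ to be removable. It is not. Suppose every group of $h$ people shares its own secret. Revealing the secret of a random group can be made private with $\delta\approx n^{-h}$, although erasing $h$ records destroys that secret. This yields the following lower bound.

**Theorem 2 (Lower bound).** *Let $\delta\in(0,1/16]$, $q\in[0,1/2]$ and $K\ge2$. Suppose that $s:=\lceil8qn\rceil+6\ln(1/\delta)/\alpha+2\le n/2$, and put*
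$$h:=\left\lceil\frac{\ln(1/\delta)}{\ln(n/s)}\right\rceil.$$
*There are a domain $\mathcal X$ and an $(\alpha,\delta)$-private algorithm $\mathcal A$ with $K$ outputs such that the following hold for every $\mathcal B$ that is $1/4$-close to $\mathcal A_q$.*

1. *If $\mathcal B$ is $(\lambda,\varepsilon)$-Rényi private, then $\ln K\le\big(\frac\lambda{\lambda-1}\big)^h\big(\ln(2n^h)+(\lambda-1)\varepsilon\big)$.*
2. *If $\mathcal B$ is $\rho$-concentrated private, then $\sqrt{\ln K}\le\sqrt{\ln(2n^h)}+h\sqrt\rho$.*
3. *If $\mathcal B$ is a labeled large margin mechanism (Section 4.1) with parameters $(\alpha',\delta')$, then $\delta'e^{\alpha'h/3}+(ne^{\alpha'})^h/K\ge1/2$.*

### 3.2 Algorithm

To demand margin $j$, we lower the probability of each output $y$ to
$$r_j(y\mid D):=\min_{|T|\le j}e^{2\alpha|T|}p(y\mid D_{-T}).$$
Then $p=r_0\ge r_1\ge\dots\ge r_k$, with equality throughout when $y$ has margin $k$.

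No single level $j$ need be Rényi private. However, level $j$ on one dataset is bounded pointwise by a multiple of level $j-1$ on any neighbor. Level 0 is bounded by $K$ times the uniform distribution. Mixing the levels replaces the single jump from $\delta$ to $1/K$ in the folklore method by a sequence of smaller jumps.

> **Algorithm 1.** The random margin mechanism RMM.
>
> **Input:** algorithm $\mathcal A$; $q\in(0,1/2]$; $\eta\in(0,1/8]$; weights $0<w_0\le\dots\le w_k=1$; dataset $D$.
>
> **Output:** an element of $\mathcal S\cup\{\mathsf{abort}\}$.
>
> 1. With probability $\eta$, set $J=-1$. Otherwise draw $J\in\{0,\dots,k\}$ with probability proportional to $w_J$.
> 2. Independently, with probability $\eta$, return $\mathsf{abort}$.
> 3. If $J=-1$, return a uniform element of $\mathcal S$.
> 4. Draw $Y\sim\mathcal A_q(D)$.
> 5. Return $Y$ with probability $r_J(Y\mid D)/p(Y\mid D)$, and $\mathsf{abort}$ otherwise.

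The symbol $\mathsf{abort}$ can afterwards be replaced by any fixed output.

### 3.3 Privacy and Utility Guarantees

Put $\Lambda:=e^{2\alpha}/(q\eta)$ and $G:=\ln(k\Lambda/\eta)$.

**Theorem 3 (Privacy guarantee).** *Let $\mathcal A$ be $(\alpha,\delta)$-private. Then RMM is $(\alpha,5\beta_k)$-private. With suitable weights it also satisfies the following.*

1. *Let $\lambda>1$ and $k=\big\lceil\ln\ln(eK/\eta^2)/\ln\frac\lambda{\lambda-1}\big\rceil$. If $\beta_k\le e^{-\lambda G}$, then RMM is $(\lambda,\varepsilon)$-Rényi private with*
$$\varepsilon=\min\{\alpha,\lambda\alpha^2/2\}+\frac{3\eta\lambda}{\lambda-1}.$$
2. *Let $\rho\ge\alpha^2/2$ and $k=\big\lceil\sqrt{\ln(K/\eta^2)/\rho}\,\big\rceil$. If $\beta_k\le e^{-G^2/\eta}$, then RMM is $(1+\sqrt\eta)(\rho+4\sqrt\eta)$-concentrated private.*

**Theorem 4 (Utility guarantee).** *In either setting of Theorem 3, RMM is $3\eta$-close to $\mathcal A_q$. If $q=\eta/n$, it is $4\eta$-close to $\mathcal A$.*

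These guarantees match Theorem 2. Fix $\alpha$, a tolerance $\eta_0\in(0,1/4]$, and a target privacy guarantee. Let $\delta^*(n,K)$ be the supremum of those $\delta$ for which every $(\alpha,\delta)$-private algorithm with $n$ records and $K$ outputs, over any domain, is $\eta_0$-close to an algorithm meeting the target.

**Theorem 5 (Sharp threshold).** *Let $n\to\infty$ and $K=K(n)$. Then*
$$\delta^*(n,K)=n^{-(1+o(1))\kappa}$$
*in each of the following cases.*

1. *The target is $(\lambda,\varepsilon)$-Rényi privacy, for fixed $\lambda>1$ and $\varepsilon>\min\{\alpha,\lambda\alpha^2/2\}$. Here $\omega(\ln\ln n)\le\ln\ln K\le n^{o(1)}$, and*
$$\kappa=\frac{\ln\ln K}{\ln(\lambda/(\lambda-1))}.$$
2. *The target is $\rho$-concentrated privacy, for fixed $\rho>\alpha^2/2$. Here $\omega(\ln^2n)\le\ln K\le n^{o(1)}$, and*
$$\kappa=\sqrt{\ln K/\rho}.$$

*More generally, if the algorithm to be simulated is $\mathcal A_q$ with $q=q(n)\to0$, then in both cases*
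$$\ln(1/\delta^*)=(1+o(1))\,\kappa\ln\min\{n,1/q\}+O(\ln n).$$

Theorems 1 and 3 are proved in Appendix A, Theorem 4 in Appendix B, and Theorems 2 and 5 in Appendix C.

**Remark 1.** Fix $\lambda$, and take $\alpha\ge1/n$, $\eta=n^{-3}$ and $q=\eta/n$. Theorems 3 and 4 transfer any high-probability error bound from approximate to Rényi privacy, with $\log(1/\delta)$ replaced by $O(\log n\cdot\log\log(nK))$. This includes errors of order $\mathrm{polylog}(n)/n$, as in frequent itemset mining [7]. Such bounds need not survive subsampling at a constant rate, which perturbs frequencies by about $n^{-1/2}$.

## 4 Illustrative Applications

### 4.1 Universality of the Large Margin Mechanism

McSherry and Talwar [18] observed that every purely private algorithm is an exponential mechanism. We prove a counterpart for approximate privacy.

A *labeled large margin mechanism* with parameters $(\alpha',\delta')$ first draws three objects independently of the data: a finite universe $\mathcal U$, an objective $f:\mathcal U\times\mathcal X^n\to\mathbb R$ that changes by at most $1/n$ between neighbors, and a labeling $\mathcal U\to\mathcal S$. It then runs Algorithm 1 of [7] on $f$ with these parameters, and returns the label of the selected item. It is $(\alpha',\delta')$-private even if all three objects are published.

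**Theorem 6 (Universality).** *Let $\mathcal A$ be $(\alpha,\delta)$-private, and let $k\ge48$ be an integer with $\delta\le\frac\alpha{3n}(qe^{-2\alpha})^{2k}$. Then some labeled large margin mechanism with parameters $(1500\alpha,e^{-\alpha k})$ is $6e^{-\alpha k}$-close to $\mathcal A_q$.*

Take $q=n^{-2}$, $\alpha\ge1/n$, and $\delta\le n^{-C}$ for a large constant $C$. We obtain a simulation of $\mathcal A$ itself, to within $6\delta'+1/n$, with
$$\alpha'=O(\alpha),\qquad\log(1/\delta')=\Omega\Big(\frac{\alpha\log(1/\delta)}{\log n}\Big).$$
Part 3 of Theorem 2, with $K$ large, shows that this is optimal up to constants when $\log n\le\alpha\log(1/\delta)$ and $\log(1/\delta)\le\alpha\sqrt n$. Theorem 6 is proved in Appendix B.

### 4.2 Interactive Algorithms

An interactive algorithm answers $R$ successive queries, using answers from a finite alphabet. Let $K$ be the number of answer sequences. Privacy and closeness are required of the transcript, for every deterministic adaptive analyst. In $\mathcal A_q$, the erasures are drawn once at the start.

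A simulator now has to release each answer before it knows whether the full transcript will have a margin. This turns out to cost almost nothing.

**Corollary 1.** *Theorems 3 and 4 hold for interactive algorithms, with an interactive simulator and with $\Lambda$ multiplied by $R$. The thresholds of Theorem 5 are unchanged if interactive algorithms are included.*

The proof is in Appendix A.4.

## 5 Additional Related Work

The closest techniques are those of Dharangutte and Sanyal [8] and of Yu, Deng and Liu [21], who characterize the sample complexity of approximately private PAC learning up to constant factors. Both control deletions chosen after the output is known. Our proof of Theorem 1 is a two-sided, pointwise version of the record-by-record argument in [8]. That paper also takes minima of output probabilities over subsamples and weights them geometrically to obtain approximate privacy. These works concern learning from samples, whereas we preserve the output on each dataset and remove $\delta$.

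Stability under all small deletions is also used in user-level privacy [12] and in the private evaluation of black-box functions [16]. The doubly exponential decay of our Rényi weights plays the role of the light-tailed noise in [3]. Theorem 6 combines McShane's Lipschitz extension with the Poisson representation of Li and El Gamal [14], which was applied to compressing private mechanisms in [17]. Our lower bound uses a propose-test-release step [10]. Optimal translations among the privacy parameters of a fixed, unmodified algorithm are studied in [1].

## 6 Conclusion and Future Work

Every approximately private algorithm has a margin of about $\log(1/\delta)/\log n$ records. In the worst case, $\delta$ can be removed without changing the output precisely when this margin is large enough to pay for the range under the target definition.

Our results are information-theoretic. RMM evaluates output probabilities on about $n^k$ datasets, and we make no claim of efficiency. Our lower bound uses very long records. It would be interesting to find natural classes of algorithms for which the conversion is efficient, or for which the factor $\log n$ disappears.

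## A Privacy Analysis

### A.1 Existence of Margins

*Proof of Theorem 1.* Let $Y=\mathcal A(D_{-E})$ and $\xi_i=\mathbb 1\{i\in E\}/q$.

Consider a function $g$ of $(Y,E\setminus\{i\})$ with values in $[0,M]$. Let $u$ and $u'$ be its expectations given $i\in E$ and given $i\notin E$. Once $E\setminus\{i\}$ is fixed, the two possible inputs to $\mathcal A$ differ in at most one record. Integrating the privacy inequality over the level sets of $g$ gives $u\le e^\alpha u'+M\delta$ and $u'\le e^\alpha u+M\delta$. Since $\mathbb E[g\xi_i]=u$ and $\mathbb Eg=qu+(1-q)u'$,
$$\mathbb Eg\le\mathbb E[g\,e^\alpha\xi_i]+M\delta,\qquad\mathbb E[g\,e^{-\alpha}\xi_i]\le\mathbb Eg+M\delta.\tag{2}$$

Let $B$ be the set of outputs violating the left inequality in Condition 1. For each $y\in B$, fix a violating set $T_y$, which is necessarily nonempty. Define
$$\Phi_i=\mathbb E\Big[\mathbb 1\{Y\in B\}\prod_{l\in T_Y,\ l\le i}e^\alpha\xi_l\Big].$$
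Then $\Phi_0=\Pr(Y\in B)$, and (1) gives
$$\Phi_n=\sum_{y\in B}e^{\alpha|T_y|}p(y\mid D_{-T_y})\le e^{-\alpha}\Phi_0.$$
Apply the first inequality of (2) with
$$g=\mathbb 1\{Y\in B,\ i\in T_Y\}\prod_{l\in T_Y,\ l<i}e^\alpha\xi_l,\qquad M=(e^\alpha/q)^{k-1}.$$
This gives $\Phi_{i-1}-\Phi_i\le M\delta$. Summing over $i$ yields $(1-e^{-\alpha})\Pr(Y\in B)\le nM\delta$.

For the set $B'$ of outputs violating the right inequality, use the same definitions with $e^{-\alpha}\xi_l$ in place of $e^\alpha\xi_l$. Now $\Phi_n\ge e^\alpha\Phi_0$, and the second inequality of (2) gives $\Phi_i-\Phi_{i-1}\le M\delta$. Hence $(e^\alpha-1)\Pr(Y\in B')\le nM\delta$.

The theorem follows from $1-e^{-\alpha}\ge\alpha/2$ and $e^\alpha-1\ge\alpha$. ∎

### A.2 Comparing Adjacent Levels

Write $\beta=\beta_k$. Let $P_j^D$ be the output distribution of RMM on $D$ given $J=j$. The distribution $P_{-1}$ does not depend on $D$.

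**Lemma 1.** *The following hold.*

1. *$P_0$ is $(\alpha,\delta)$-private and $\eta$-close to $\mathcal A_q$.*
2. *$P_j$ is $\beta$-close to $P_0$ for $0\le j\le k$.*
3. *Pointwise, $P_0^D\le KP_{-1}$, and $P_j^D\le\Lambda P_{j-1}^{D'}$ for all neighbors $D,D'$ and $1\le j\le k$.*

*Proof.* Part 1 holds because $P_0$ is $\mathcal A_q$ with an independent abort. For part 2, Theorem 1 gives $\sum_y(p-r_j)(y\mid D)\le\beta$. The first inequality of part 3 holds because $p\le1$.

For the second inequality, we claim that
$$r_j(y\mid D)\le(e^{2\alpha}/q)\,r_{j-1}(y\mid D').\tag{3}$$
Let $D,D'$ differ at position $i$, and let $T$ attain the minimum defining $r_{j-1}(y\mid D')$. Put $T'=T\cup\{i\}$. Then $|T'|\le j$ and $D_{-T'}=D'_{-T'}$. Applying (1) to the dataset $D'_{-T}$ gives
$$r_j(y\mid D)\le e^{2\alpha|T'|}p(y\mid D'_{-T'})\le(e^{2\alpha}/q)\,e^{2\alpha|T|}p(y\mid D'_{-T}).$$
This proves (3), and handles all outputs in $\mathcal S$. Finally, $\mathsf{abort}$ has probability at least $\eta\ge1/\Lambda$ at every level. ∎

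Fix neighbors $D,D'$, and let $P,Q$ be the corresponding output distributions of RMM. Put $L=P/Q$, and let $\|\cdot\|_\lambda$ be the norm of $L^\lambda(Q)$.

**Lemma 2.** *RMM is $(\alpha,5\beta)$-private. Moreover, for every $\lambda>1$,*
$$\|(L-e^\alpha)_+\|_\lambda\le\frac{Kw_0}\eta+\sum_{j=1}^kc_j^{1/\lambda},\qquad c_j:=5\beta w_j\Big(\frac{\Lambda w_j}{w_{j-1}}\Big)^{\lambda-1}.$$

*Proof.* Let $a_j=\Pr(J=j)$ and $X_j=(P_j^D-e^\alpha P_j^{D'})_+$. Then $X_{-1}=0$. By parts 1 and 2 of Lemma 1, every other $X_j$ has total mass at most $\delta+(1+e^\alpha)\beta\le5\beta$. Also,
$$(P-e^\alpha Q)_+\le\sum_{j=0}^ka_jX_j.$$
Summing over outputs proves the first claim.

For $j\ge0$ we have $a_j\le w_j$, $X_j\le P_j^D$ and $Q\ge a_{j-1}P_{j-1}^{D'}$. Part 3 of Lemma 1 therefore gives
$$a_0X_0/Q\le Kw_0/\eta,\qquad a_jX_j/Q\le\Lambda w_j/w_{j-1}\quad(j\ge1).$$
For $j\ge1$ it follows that
$$\|a_jX_j/Q\|_\lambda^\lambda=\sum_ya_jX_j(y)\big(a_jX_j(y)/Q(y)\big)^{\lambda-1}\le c_j.$$
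Minkowski's inequality completes the proof. ∎

### A.3 Privacy of Algorithm 1

Put $\theta=(\lambda-1)/\lambda$, so that $\mathsf D_\lambda(P\|Q)=\theta^{-1}\ln\|L\|_\lambda$. Put $\varepsilon_0=\min\{\alpha,\lambda\alpha^2/2\}$.

**Lemma 3.** *If $5\beta\le\eta$, then $\|\min\{L,e^\alpha\}\|_\lambda\le(1+\eta)e^{\theta\varepsilon_0}$.*

*Proof.* The bound with $\alpha$ in place of $\varepsilon_0$ follows from $\min\{L,e^\alpha\}^\lambda\le e^{\alpha(\lambda-1)}L$.

For the other bound we use the bounded-range argument of [6]. Let $\bar L$ be $L$ clipped to $[e^{-\alpha},e^\alpha]$, so that $\bar L\ge\min\{L,e^\alpha\}$. By Lemma 2 with the neighbors exchanged,
$$\mu:=\mathbb E_Q\bar L\le1+\mathbb E_Q(e^{-\alpha}-L)_+\le1+5\beta.$$
Take expectations under the distribution $(\bar L/\mu)Q$. The variable $Z=\ln(\bar L/\mu)$ lies in an interval of length $2\alpha$, so Hoeffding's lemma gives $\mathbb Ee^{tZ}\le\exp(t\,\mathbb EZ+t^2\alpha^2/2)$. At $t=-1$ the left side is 1, so $\mathbb EZ\le\alpha^2/2$. Taking $t=\lambda-1$ now gives $\|\bar L/\mu\|_\lambda^\lambda\le e^{\lambda(\lambda-1)\alpha^2/2}$. ∎

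*Proof of Theorem 3.* The first claim is in Lemma 2. Note that $\Lambda\ge16>5e$. In both settings $\beta\le e^{-G}\le\eta/16$, so Lemma 3 applies.

*Part 1.* Take $w_j=\exp(1-\theta^{-(k-j)})$. The choice of $k$ gives $Kw_0/\eta\le\eta$. Since $(\lambda-1)/\theta=\lambda$, we have $w_j^\lambda/w_{j-1}^{\lambda-1}=e$. Hence
$$c_j=5e\beta\Lambda^{\lambda-1}\le\beta\Lambda^\lambda\le(\eta/k)^\lambda.$$
Lemmas 2 and 3 give $\|L\|_\lambda\le(1+\eta)e^{\theta\varepsilon_0}+2\eta\le(1+3\eta)e^{\theta\varepsilon_0}$. Thus $\mathsf D_\lambda(P\|Q)\le\varepsilon_0+3\eta/\theta$.

*Part 2.* Take $w_j=\exp(-\rho(k-j)^2)$. Again $Kw_0/\eta\le\eta$. Fix any $\lambda>1$, and write $x=\lambda-1$ and $i=k-j$. Since $-i^2+x(2i+1)\le x\lambda$,
$$c_j=5\beta\Lambda^xe^{\rho(-i^2+x(2i+1))}\le\beta\Lambda^\lambda e^{\rho x\lambda}=(\eta/k)^\lambda\,\beta e^{\lambda G}e^{\rho x\lambda}.$$
Moreover,
$$\lambda G\le G+\eta x^2+\frac{G^2}{4\eta}\le\eta x\lambda+\frac{G^2}\eta.$$
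Therefore $c_j^{1/\lambda}\le(\eta/k)e^{(\rho+\eta)x}$. Since $\rho\ge\alpha^2/2$, Lemmas 2 and 3 give $\|L\|_\lambda\le(1+3\eta)e^{(\rho+\eta)x}$. Hence
$$\mathsf D_\lambda(P\|Q)\le\lambda(\rho+\eta+3\eta/x).$$
For $x\ge\sqrt\eta$, this is at most $\lambda(\rho+4\sqrt\eta)$. For smaller $x$, monotonicity of the divergence in its order bounds it by $(1+\sqrt\eta)(\rho+4\sqrt\eta)$. ∎

### A.4 Interactive Algorithms

*Proof of Corollary 1.* For a partial transcript $y$, let $p(y\mid D)$ be the probability that $\mathcal A_q$ gives the answers in $y$ when asked the queries in $y$. This does not depend on the analyst. Define $r_j$ as before. It equals 1 on the empty transcript, and (1) and (3) still hold.

For every next query $a$, summing over answers $b$ gives $\sum_bp(yab\mid D)=p(y\mid D)$. Using the set $T$ that attains $r_j(y\mid D)$, we obtain
$$\sum_br_j(yab\mid D)\le r_j(y\mid D).$$
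So level $j\ge0$ can be run online. After transcript $y$ and query $a$, it answers $b$ with probability
$$(1-\eta/R)\,\frac{r_j(yab\mid D)}{r_j(y\mid D)},$$
and otherwise aborts and stops. Level $-1$ aborts with probability $\eta/R$ in each round and otherwise answers uniformly. The simulator draws $J$ once, as in Algorithm 1.

Fix an analyst. We verify the three parts of Lemma 1, which are all that the proofs of Theorems 3 and 4 use about the levels.

1. Level 0 is $\mathcal A_q$ with independent aborts, of total probability at most $\eta$.
2. Without the factors $1-\eta/R$, level $j$ gives each complete transcript probability $r_j\le p$. By Theorem 1, applied to the interaction of $\mathcal A$ with this analyst, this version is $\beta$-close to $\mathcal A_q$. Restoring the factors truncates both transcripts at an independent random time, which cannot increase their distance.
3. Level $j$ reaches a transcript $y$ of $t$ rounds with probability $(1-\eta/R)^tr_j(y\mid D)$. If $t<R$, it then aborts with conditional probability in $[\eta/R,1]$. Thus (3) gives $P_j^D\le\frac{Re^{2\alpha}}{q\eta}P_{j-1}^{D'}$. The bound $P_0^D\le KP_{-1}$ holds as before.

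Finally, $R\le\log_2K$, so $G$ increases by $O(\ln\ln K)$. This is absorbed by the error terms in the proof of Theorem 5. The lower bound applies because one-round algorithms are a special case. ∎

## B Utility Analysis

*Proof of Theorem 4.* We have $J\ge0$ with probability $1-\eta$. By Lemma 1, each such level is $(\beta+\eta)$-close to $\mathcal A_q$, and $\beta\le\eta$. The second claim holds because $\mathcal A_q$ is $qn$-close to $\mathcal A$. ∎

We next state the facts we use about the large margin mechanism with parameters $(\alpha',\delta')$. They come from Algorithm 1, Theorem 3 and Appendix A of [7]. Let $f^{(r)}$ be the $r$-th largest value of $f(\cdot,D)$, with $f^{(|\mathcal U|+1)}=-\infty$.

- **(L1)** The mechanism chooses an integer $\ell$ by a $(2\alpha'/3,0)$-private computation that uses only the sorted values. It then selects among the top $\ell$ items with probability proportional to $\exp(n\alpha'f(i,D)/6)$.
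- **(L2)** With probability at least $1-2\delta'/3$, we have $f^{(1)}-f^{(\ell+1)}>6\ln(3\ell/\delta')/(n\alpha')$.
- **(L3)** Suppose that $f^{(1)}-f^{(\ell^*+1)}>(6+\Gamma/\alpha')/n$, where
$$\Gamma=27\ln\frac3{\delta'}+3\ln\frac3{2\delta'}+12\ln\frac{3\ell^*(\ell^*+1)}{\delta'}+6\ln\frac{3\ell^*}{\delta'}.$$
Then, with probability at least $1-\delta'$, the selected item has value at least $f^{(1)}-6\ln(2\ell^*/\delta')/(n\alpha')$.

*Proof of Theorem 6.* Put $\alpha'=1500\alpha$, $\delta'=e^{-\alpha k}$ and $N=e^{2\alpha k}$. We may assume $\delta'\le1/6$, since otherwise the claim is trivial.

*The objective.* For each $y\in\mathcal S$, draw an independent unit-rate Poisson process on $(0,N]$. Each of its points $z$ gives an item $i=(y,z)$ with label $y$. Let $\sigma(i,D)$ be $\ln(Np(y\mid D)/z)$ clipped to $[0,4\alpha k]$. With $d$ denoting Hamming distance, define
$$F(i,D)=\max\Big\{0,\ \sup_{D':\ y\text{ has margin }k\text{ at }D'}\big[\sigma(i,D')-4\alpha\,d(D,D')\big]\Big\}.$$
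Add one item with $F=\sigma=0$ and an arbitrary label, so that the universe is nonempty. The objective $f=F/(4\alpha n)$ changes by at most $1/n$ between neighbors.

*The scores $F$ and $\sigma$ usually agree.* Fix $D$. Suppose $y$ has margin $k$ at $D'$. Let $T$ be the set of positions where $D$ and $D'$ differ, and let $t=|T|$. If $t\ge k$, the corresponding term in the supremum is at most 0. If $t<k$, then
$$p(y\mid D')\le e^{2\alpha t}p(y\mid D'_{-T})=e^{2\alpha t}p(y\mid D_{-T}).\tag{4}$$

If $y$ also has margin $k$ at $D$, then (4) gives $\sigma(i,D')\le\sigma(i,D)+4\alpha t$. Since $D'=D$ is then allowed in the supremum, $F(i,D)=\sigma(i,D)$.

If $y$ does not have margin $k$ at $D$, then (4) and (1) show that $F(i,D)$ and $\sigma(i,D)$ both vanish unless $z\le Nq^{-k}p(y\mid D)$. By Theorem 1 and the assumption on $\delta$, the expected number of such items is at most $Nq^{-k}\beta_k\le\delta'$.

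Thus $F(\cdot,D)=\sigma(\cdot,D)$ except with probability $\delta'$. It remains to analyze an idealized run on the scores $\sigma(\cdot,D)/(4\alpha n)$.

*The idealized run.* An item has positive score exactly when its ratio $\tau=z/p(y\mid D)$ is below $N$. The ratios with label $y$ form a Poisson process of rate $p(y\mid D)$ on $(0,N)$. Together they form a unit-rate process $\tau_1<\dots<\tau_{\ell^*}$. Its labels are i.i.d. from $p(\cdot\mid D)$, independently of the ratios and of the number of zero-score items.

Except with probability $1/N+e^{-1/\delta'}+\delta'\le3\delta'$, the process is nonempty and
$$1/N\le\tau_1\le1/\delta',\qquad\ell^*\le(1/\delta')^3.$$
The last bound is Markov's inequality. On this event the positive scores are distinct, $f^{(1)}\ge k/(4n)$, and $f^{(\ell^*+1)}\le0$.

Since $\ln6\le\alpha k$, we have $\Gamma\le(54+6+96+30)\alpha k=186\alpha k$. Hence $6+\Gamma/\alpha'<k/4$ for $k\ge48$, and (L3) applies. Its loss is at most $k/(50n)$. So an item of positive score is selected, except with further probability $\delta'$.

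Condition on such ratios and on the number of zero-score items. By (L1), the probability of selecting the item with ratio $\tau_r$ does not depend on the labels. Given that a positive item is selected, its label therefore has distribution exactly $p(\cdot\mid D)$. The exceptional probabilities sum to at most $5\delta'$. ∎

## C Proofs of Lower Bounds

*Proof of Theorem 2.* Put $m=\lceil8qn\rceil$ and $r=\ln(1/\delta)/\alpha$, so that $s=m+6r+2$. Note that $h\le s\le n$ and $(s/n)^h\le\delta$.

*The algorithm.* A record is either $\bot$ or a table with one entry in $[K]$ for each $h$-subset of $[n]$. Two nonblank positions *conflict* if their tables disagree at some $h$-subset containing both. Let $c(D)$ be the size of a minimum vertex cover of the conflict graph, and let $b(D)$ be the number of blanks. Both change by at most 1 between neighbors, and so does
$$v(D):=\max\{c(D),\,b(D)-m\}.$$
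The algorithm $\mathcal A$ has three steps.

1. Draw Laplace noise $Z$ of scale $1/\alpha$. If $v(D)+Z>r$, output 1.
2. Blank a minimum vertex cover, and draw a uniform $h$-subset $T$.
3. If $T$ contains a nonblank position, output that position's entry at $T$. All such positions agree. Otherwise output 1.

*Privacy.* Fix neighbors $D,D'$. Let $\pi,\pi'$ be their probabilities of passing step 1, and let $V,V'$ be their output distributions given that they pass. The Laplace mechanism gives $\pi\le e^\alpha\pi'$ and $1-\pi\le e^\alpha(1-\pi')$. It therefore suffices to prove, for each event $S$, that
$$\pi V(S)\le e^\alpha\pi'V'(S)+\delta.\tag{5}$$

If $v(D)\ge2r$, then $\pi\le\delta/2$ and (5) holds. Otherwise, consider the two chosen vertex covers, the blanks of $D$, and the changed position. Together they occupy at most
$$2r+(2r+1)+(m+2r)+1=s$$
positions. If $T$ contains any other position, both runs output that position's entry at $T$. Thus $V$ and $V'$ are within total variation distance $(s/n)^h\le\delta$, which proves (5).

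*The hard datasets.* Draw an independent uniform secret $u_T\in[K]$ for each $h$-subset $T$. Let $D$ be the dataset whose $i$-th table has entry $u_T$ when $i\in T$, and entry 1 otherwise. It has no conflicts.

By Markov's inequality, $\mathcal A_q$ erases at most $m$ records with probability at least $7/8$. In that case it passes step 1 with probability $1-\delta/2$, and its subset contains a nonblank position with probability at least $1-\delta$. So $\mathcal A_q(D)$ outputs one of the secrets with probability at least $3/4$, and $\mathcal B(D)$ does so with probability at least $1/2$.

From now on, probabilities include the choice of secrets. For some fixed $T$,
$$\Pr(\mathcal B(D)=u_T)\ge\frac1{2n^h}.\tag{6}$$
On the other hand, $D_{-T}$ is independent of $u_T$ for every $T$, so
$$\Pr(\mathcal B(D_{-T})=u_T)\le\frac1K.\tag{7}$$

*Part 1.* Let $\theta=(\lambda-1)/\lambda$. By Hölder's inequality,
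$$\mathsf D_\lambda(P\|Q)\le\varepsilon\quad\Longrightarrow\quad P(S)\le(e^\varepsilon Q(S))^\theta.\tag{8}$$
The right side is concave in $Q(S)$, so this inequality survives averaging over the secrets.

Blank the positions of the set $T$ from (6) one at a time. Let $e^{-x_i}$ be the probability that $\mathcal B$ outputs $u_T$ after $i$ steps. Then (8) gives $x_{i+1}\le x_i/\theta+\varepsilon$, or equivalently
$$x_{i+1}+(\lambda-1)\varepsilon\le\theta^{-1}\big(x_i+(\lambda-1)\varepsilon\big).$$
By (6) and (7), $x_0\le\ln(2n^h)$ and $x_h\ge\ln K$. Iterating proves the claim.

*Part 2.* A $\rho$-concentrated private algorithm satisfies $\mathsf D_\lambda\le\lambda h^2\rho$ on datasets at distance at most $h$ [5]. Applying (8) directly to $D$ and $D_{-T}$ gives
$$\ln K\le\frac\lambda{\lambda-1}\ln(2n^h)+\lambda h^2\rho.$$
Choose $\lambda-1=\sqrt{\ln(2n^h)/(h^2\rho)}$.

*Part 3.* Fix the universe, objective, labeling and secrets. Call an outcome $(\ell,I)$ of the mechanism on $D$ *safe* if $f(I,D)>f^{(\ell+1)}+2h/n$. When the inequality in (L2) holds, each unsafe item among the top $\ell$ is selected with probability at most $e^{\alpha'h/3}\delta'/(3\ell)$. So the outcome is unsafe with probability at most
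$$\frac{2\delta'}3+\frac{\delta'e^{\alpha'h/3}}3\le\delta'e^{\alpha'h/3}.$$

Passing from $D$ to any $D_{-T}$ changes every score, and every order statistic, by at most $h/n$. A safe item therefore remains among the top $\ell$, and its conditional selection probability falls by at most a factor $e^{\alpha'h/3}$. By (L1), the probability of $\ell$ falls by at most a factor $e^{2\alpha'h/3}$.

Now average over the objects we fixed. By (7), for each $T$, the probability of a safe outcome labeled $u_T$ is at most $e^{\alpha'h}/K$. There are at most $n^h$ sets $T$, and some secret is output with probability at least $1/2$. The claim follows. ∎

*Proof of Theorem 5.* Let $H=\ln\min\{n,1/q\}$, so that $H\to\infty$. In both cases $\kappa\to\infty$ and $\kappa=n^{o(1)}$. In case 2 we also have $\ln n=o(\kappa)$. We prove the general formula. Taking $q=0$ gives the first statement.

*Sufficiency.* Let $\eta\le\eta_0/4$ be a small constant. If $q\ge1/n$, apply Theorems 3 and 4 to $\mathcal A$ with erasure rate $q$. Otherwise apply them to the $(\alpha,\delta)$-private algorithm $\mathcal A_q$, with erasure rate $\eta/n$. Either way,
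$$\ln(\beta_k/\delta)\le k(H+O(1))+O(\ln n),\qquad G=H+\ln k+O(1).$$

In case 1, take $\eta$ small enough to meet the target $\varepsilon$. Then $k=\kappa+O(1)$ and $\lambda G=o(\kappa H)$. So the hypothesis of Theorem 3 holds once
$$\ln(1/\delta)\ge(1+o(1))\kappa H+O(\ln n).$$

In case 2, fix $\rho'\in[\alpha^2/2,\rho)$, and take $\eta$ small enough that $(1+\sqrt\eta)(\rho'+4\sqrt\eta)\le\rho$. Apply Theorem 3 with $\rho'$. Then $k=(\sqrt{\rho/\rho'}+o(1))\kappa$ and $G^2/\eta+\ln n=o(\kappa H)$. Letting $\rho'$ tend to $\rho$ gives the same bound.

*Necessity.* Fix $c\in(0,1)$ and set $\delta=e^{-c\kappa H}$. In Theorem 2 we then have $s\le8qn+n^{o(1)}$. Hence $\ln(n/s)\ge(1-o(1))H$, and $h\le(c+o(1))\kappa$.

In case 1, a simulator meeting the target would give
$$\ln\ln K\le(c+o(1))\ln\ln K+\ln\kappa+\ln\ln n+O(1).$$
In case 2, it would give
$$\sqrt{\ln K}\le(c+o(1))\sqrt{\ln K}+O\big(\sqrt{\kappa\ln n}\big).$$
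By the growth assumptions on $K$, both inequalities fail for large $n$. Thus $\ln(1/\delta^*)\ge c\kappa H$ for all large $n$, and $c<1$ was arbitrary. ∎
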